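# WHICH STATIONARY RECORDS ARE FUNCTIONAL MOVING AVERAGES?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A functional time series is often cut from one long record and then modelled as a functional moving average (FMA) with iid, finite variance noise. We ask what this model implies about a record that is strictly stationary, mean square continuous and of finite variance, allowing two-sided moving averages. A non-Gaussian record is an FMA at one segment length, with noise that is linearly recoverable from the record, if and only if it is a moving average of a single Lévy process whose kernel has an almost everywhere nonzero Fourier transform. Without recoverability, a record is an FMA at every length if and only if it is the sum of a Gaussian process with a spectral density and an independent Poisson mixed moving average. A non-Gaussian record whose tails decay faster than $\exp(-Kx\log x)$ for every $K$, in particular a nonzero bounded record, is an FMA at no length. We also construct a record that is an FMA at all large lengths and at no sufficiently small one.

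*Key words and phrases:* Darmois–Skitovich theorem, functional moving average, infinite divisibility, Lévy process, segment length, strong white noise.

## 1. Introduction

Functional time series analysis treats a temporally ordered sample of curves as a stochastic sequence in a function space; see Bosq (2000) and Mas and Pumo (2009). Frequently the curves are consecutive pieces of a single signal. Li and Yang (2023), for instance, cut 200 seconds of a resting electroencephalogram (EEG) into 400 pieces and construct a simultaneous confidence band (SCB) for their mean function. After the mean is removed, such data have the form

$$\xi_t(x)=X\{\delta(t+x)\},\qquad x\in[0,1],\quad t\in\mathbb Z, \tag{1.1}$$

where $X$ is the record and $\delta>0$ is the segment length. Dependence is described by a functional moving average (FMA)

$$\xi_t=\sum_j A_j\zeta_{t-j}, \tag{1.2}$$

with bounded linear operators $A_j$ and strong, that is iid, white noise $\{\zeta_t\}$.

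The cut points are chosen by the analyst, and Li and Yang (2023) acknowledge that their EEG could reasonably be divided in other ways. If the law of the de-meaned record does not depend on where the cutting starts, then $X$ is strictly stationary in continuous time. Model (1.2), in contrast, singles out one grid. It is therefore natural to ask which stationary records satisfy (1.2), and whether the answer depends on $\delta$.

Existing work proceeds in the opposite direction. Bosq (2000) represents particular processes, notably the Ornstein–Uhlenbeck process, as functional autoregressions. Mas and Pumo (2009, Section 3.1.1) review these examples and call for a better understanding of the connection with diffusions. The continuous time Wold decomposition of Karhunen (1950) and Hanner (1950) covers every purely nondeterministic record, but its noise is only uncorrelated. For scalar sequences, Cheng (1992) proves uniqueness of non-Gaussian linear representations, and Bickel and Bühlmann (1996) study the closure of the linear processes. We know of no earlier characterization of the records that satisfy (1.1) and (1.2) with iid noise.

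In discrete time a linear process may have any centered marginal law with finite variance. A stationary record has much less freedom. Theorem 1 concerns noise that can be recovered linearly from the record, which covers causal functional autoregressions and many noninvertible models. For a non-Gaussian record, validity of (1.2) at a single length then reduces all the operators and the noise to one kernel and one Lévy process. It follows that, among nondegenerate stationary scalar diffusions with square integrable coefficients, only the Ornstein–Uhlenbeck process can be a causal functional autoregression with iid noise.

The other results do not assume recoverability. Theorem 2 identifies the records that are an FMA at every length. Theorem 3 shows that one length already excludes non-Gaussian records with tails lighter than all Poisson-type tails. Theorem 4 shows that one length does not imply all lengths.

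The proof of Theorem 1 uses the principle that decompositions into independent subspaces are compatible apart from a Gaussian component. Finite dimensional versions of this Darmois–Skitovich principle are due to Gutch and Theis (2012) and Courtade (2024), and Lemma A.3 is the Hilbert space version needed here. The remaining step builds a continuous time axis from the unordered family of decompositions supplied by all shifted grids.

Section 2 presents the results, and Section 3 introduces the decomposition behind them. Examples follow in Section 4, consequences for segmented EEG data in Section 5, and open points in Section 6. Proofs are deferred to the Appendix.

## 2. Main results

A *record* is a real, jointly measurable process $\{X(s)\}_{s\in\mathbb R}$ that satisfies the following assumption.

(A1) $X$ is strictly stationary and mean square continuous, $\mathbb EX(0)=0$, and $0<\sigma^2=\mathbb EX^2(0)<\infty$.

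We say that $X$ is an *FMA at length* $\delta$ if some copy of $X$ satisfies (1.1) and (1.2) in the following sense. The $\zeta_t$ are iid centered elements of a separable Banach space $\mathbb B$ with $\mathbb E\|\zeta_0\|^2<\infty$. The operators $A_j:\mathbb B\to L^2[0,1]$, $j\in\mathbb Z$, are bounded, and the sums over $|j|\le n$ converge in mean square. Neither causality nor a decay rate is imposed. The FMA($\infty$) of Li and Yang (2023) is a special case.

Let $\mathcal H$ be the closed linear span of the variables $X(s)$ in $L^2(\mathbb P)$. Let $\mathcal Z_t$ be the closed span of the variables $\ell(\zeta_t)$, where $\ell$ ranges over the continuous linear functionals on $\mathbb B$. Some results use one of the following assumptions on the representation.

(A2) The noise is *recoverable*: $\mathcal Z_t\subset\mathcal H$ for all $t$.

(A2′) The representation is *causal and invertible*: the closed span of $\{X(s):s\le0\}$ equals $\bigoplus_{t<0}\mathcal Z_t$.

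Assumption (A2′) implies (A2). It holds for a causal functional autoregression in $L^2[0,1]$ or $C[0,1]$, because $\zeta_t$ is then a bounded linear function of finitely many present and past curves. Assumption (A2) also permits the use of future curves, and has a simple sufficient condition.

**Proposition 1.** *Assumption (A2) holds if $\sum_j\|A_j\|<\infty$ and $A(\theta)=\sum_jA_je^{ij\theta}$ is injective on the complexification of $\mathbb B$ for almost every $\theta$.*

**Remark 1.** By the analytic Fredholm theorem, Proposition 1 covers every one-sided model in $L^2[0,1]$ with $A_0=I$ and compact, geometrically decaying $A_1,A_2,\ldots$, whether invertible or not.

**Theorem 1.** *For a non-Gaussian record satisfying (A1), the following statements are equivalent.*

*(a) At some length, $X$ is an FMA satisfying (A2).*

*(b) At every length, $X$ is an FMA satisfying (A2).*

*(c) There are a real, centered, two-sided Lévy process $L$ of finite variance and a kernel $g\in L^2(\mathbb R)$, with Fourier transform $\hat g\ne0$ almost everywhere, such that $X$ has the law of*

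$$s\mapsto\int_{\mathbb R}g(s-u)\,dL(u). \tag{2.1}$$

In particular, (a) forces $X$ to be infinitely divisible, meaning that all its finite dimensional laws are. No such property was assumed of $\zeta_t$.

The first corollary concerns two common simplifications of the noise: finitely many principal components, and independent principal component scores.

**Corollary 1.** *Let $X$ satisfy (A1) and be an FMA with (A2) at some length. Suppose that a nonzero finite dimensional subspace of $\mathcal Z_0$ is independent of its orthogonal complement in $\mathcal Z_0$. Then $X$ is Gaussian. This applies if the noise is finite dimensional, or if it is Hilbert space valued with independent principal component scores.*

**Corollary 2.** *Let $X$ satisfy (A1) and solve the Itô equation $dX=b(X)\,ds+c(X)\,dB$, where $B$ is Brownian motion, $\mathbb Eb^2\{X(0)\}<\infty$ and $0<\mathbb Ec^2\{X(0)\}<\infty$. If $X$ is an FMA with (A2′) at some length, then it is a Gaussian Ornstein–Uhlenbeck process.*

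We now drop recoverability. Let $(\mathbb W,\pi)$ be a $\sigma$-finite measure space and $\Lambda$ a compensated Poisson random measure on $\mathbb W\times\mathbb R$ with intensity $\pi(dw)\,du$. For $g\in L^2\{\pi(dw)\,du\}$, consider

$$s\mapsto X_G(s)+\int_{\mathbb W\times\mathbb R}g(w,s-u)\,\Lambda(dw,du), \tag{2.2}$$

where $X_G$ is an independent centered stationary Gaussian process with a spectral density. Either term may vanish. The second is a Poisson version of the mixed moving averages of Surgailis et al. (1993).

**Theorem 2.** *Under (A1), the following statements are equivalent.*

*(a) $X$ is an FMA at each of a sequence of lengths tending to zero.*

*(b) $X$ is infinitely divisible and is an FMA at some length.*

*(c) $X$ has the law of a process (2.2).*

*(d) $X$ is an FMA at every length.*

The next theorem requires only one length and no property of the representation.

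**Theorem 3.** *Let $X$ satisfy (A1) and be an FMA at some length.*

*(i) If $V\in\mathcal H$ and $\mathbb Ee^{a|V|}<\infty$ for some $a>0$, then $\mathbb Ee^{zV}\neq0$ for all complex $z$ with $|\operatorname{Re}z|<a$.*

*(ii) The record is Gaussian if*

$$\lim_{x\to\infty}\frac{-\log\mathbb P\{|X(0)|>x\}}{x\log x}=\infty. \tag{2.3}$$

The scale $x\log x$ is sharp. If $L$ is a compensated Poisson process and $g=1_{[0,1]}$ in (2.1), the limit in (2.3) equals one.

The conclusions of Theorem 3 are classical for infinitely divisible laws; see Sato (1999). One might therefore expect a single length to force infinite divisibility in general. It does not.

**Theorem 4.** *There is a record satisfying (A1), with smooth paths and moments of all orders, that is a one-sided FMA of finite order at every length $\delta\ge1/2$, although $X(0)$ is not infinitely divisible. For some $\delta_0>0$, it is an FMA at no length below $\delta_0$.*

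Thus (A2) cannot be removed from Theorem 1, and infinite divisibility cannot be removed from Theorem 2(b).

## 3. Decomposition

When one length is under consideration, we rescale time so that $\delta=1$. The shifts $U_uX(s)=X(s+u)$ extend to a strongly continuous unitary group on $\mathcal H$ that preserves joint laws.

By (1.2), $\mathcal H\subset\mathcal Z=\bigoplus_t\mathcal Z_t$. Write $\mathcal P_t$ for the projection of $\mathcal Z$ onto $\mathcal Z_t$, and put $\Phi(f)=\mathbb Ee^{if}$. Independence of the noise gives

$$f=\sum_t\mathcal P_tf,\qquad \mathcal P_tf=\mathbb E(f\mid\zeta_t),\qquad \Phi(f)=\prod_t\Phi(\mathcal P_tf),\qquad f\in\mathcal Z. \tag{3.1}$$

The map $T\ell(\zeta_t)=\ell(\zeta_{t+1})$ extends to a law-preserving unitary operator on $\mathcal Z$, which agrees with $U_1$ on $\mathcal H$. Hence

$$\mathcal P_tU_sf=T^t\mathcal P_0U_{s-t}f,\qquad f\in\mathcal H. \tag{3.2}$$

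Taking jointly measurable versions of $Y_t(s)=\mathcal P_tX(t+s)$, we obtain iid centered processes with

$$X(s)=\sum_tY_t(s-t),\qquad \mathbb E\int_{\mathbb R}Y_0^2(s)\,ds=\sigma^2. \tag{3.3}$$

Conversely, any record of the form (3.3) is an FMA: take $\mathbb B=L^2(\mathbb R)$, $\zeta_t=Y_t$ and $(A_jy)(x)=y(j+x)$.

Since $T$ is a bilateral shift, the spectral measure $\mu$ of $X$, folded modulo $2\pi$, is absolutely continuous. Therefore $\mu$ itself is absolutely continuous.

Call an orthogonal projection $P$ on $\mathcal H$ *splitting* if the ranges of $P$ and $P^\perp=I-P$ are independent. Equivalently,

$$\Phi(f)=\Phi(Pf)\,\Phi(P^\perp f),\qquad f\in\mathcal H. \tag{3.4}$$

Under (A2) we have $\mathcal H=\mathcal Z$, and stationarity supplies a splitting projection for every offset of the grid:

$$F_u=U_u\Big(\sum_{t<0}\mathcal P_t\Big)U_{-u},\qquad u\in\mathbb R. \tag{3.5}$$

These projections are strongly continuous in $u$ and satisfy $F_u\le F_{u+1}$. As the integer $n$ tends to $-\infty$ or $+\infty$, $F_{u+n}$ tends strongly to $0$ or $I$, respectively.

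Under (A2′), $F_u$ projects onto the linear past at time $u$. The family is then increasing, and (2.1) follows quickly from the Karhunen–Hanner representation. Under (A2) alone the family need not be ordered. We show that it commutes outside a Gaussian subspace, and then order it by a majority vote over $u\in[v,v+1]$.

## 4. Examples

### 4.1 Records that are an FMA at no length

Theorem 3 excludes every bounded record, such as a centered stationary finite state Markov chain in continuous time, or a clipped and centered Gaussian signal. It excludes the sum of a Gaussian record and an independent bounded record, since that sum satisfies (2.3) and is non-Gaussian by Cramér's theorem. It also excludes the stationary solution of $dX=(X-X^3)\,ds+dB$, whose marginal density is proportional to $\exp(x^2-x^4/2)$.

### 4.2 A record for which the length matters

The construction starts from the observation of Lévy (1937) that the exponential of a polynomial with a negative coefficient can be a probability generating function. Lindner, Pan and Sato (2018) give a modern account of the resulting signed Lévy measures.

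For $u\in\mathbb R^m$, let $d(u)=\max_iu_i-\min_iu_i$. With $\epsilon>0$ as in Lemma A.5, define

$$w_2(u)=-\epsilon\,1\{d(u)\le1\},\qquad w_m(u)=5\cdot1\{d(u)\le2\},\quad m=1,3,4.$$

Section A.5 constructs a point process $\Xi$ on $\mathbb R$ such that

$$\mathbb E\prod_{v\in\Xi}h(v)=\exp\Big[\sum_{m=1}^42^{-m}\int_{\mathbb R^m}w_m(u)\Big\{\prod_{i=1}^mh(u_i)-1\Big\}du\Big] \tag{4.1}$$

for all measurable complex $h$ with $|h|\le1$ and $h-1$ compactly supported.

Let $k$ be smooth, with $0\le k\le1$, $k=0$ outside $[0,R+2]$ and $k=1$ on $[1,R+1]$. For sufficiently large $R$, the record of Theorem 4 is

$$X(s)=\sum_{v\in\Xi}k(s-v)-\mathbb E\sum_{v\in\Xi}k(s-v). \tag{4.2}$$

## 5. Implications for segmented EEG data

Li and Yang (2023) take the operators in (1.2) to be diagonal in the principal component basis:

$$\xi_t(x)=\sum_k\xi_{tk}\phi_k(x),\qquad \xi_{tk}=\sum_{j\ge0}a_{jk}\zeta_{t-j,k},\qquad \sum_{j\ge 0}a_{jk}^2=1. \tag{5.1}$$

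Here the $\zeta_{tk}$ are centered and orthonormal, and the $\phi_k$ are continuous with $\sum_k\|\phi_k\|_\infty<\infty$. For this form, the mere fact that adjacent segments meet is restrictive.

**Proposition 2.** *If (5.1) holds and $\xi_t(1)=\xi_{t+1}(0)$ almost surely, then $\phi_k(0)=\phi_k(1)=0$ for all $k$.*

The long-run variance then vanishes at both ends of $[0,1]$, whereas Assumption (A4) of Li and Yang (2023) bounds it away from zero. Their assumptions can thus hold only approximately for contiguous pieces of a continuous signal.

The obvious remedy is to allow general operators, and Section 2 measures what this achieves for a stationary de-meaned record. With recoverable noise and independent noise scores, it admits only Gaussian records. With recoverable noise and dependent scores, it adds exactly the non-Gaussian processes in Theorem 1(c). No choice of operators, noise or length admits a record of bounded amplitude.

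These conclusions concern the model. They do not show that the SCB has incorrect coverage, since a central limit theorem can hold without linearity.

## 6. Concluding remarks

For curves cut from a stationary record, strong white noise is a substantial distributional assumption. Theorems 1 and 2 describe its content exactly when the noise is recoverable or the length is arbitrary.

The remaining class, with one length and unrestricted noise, is constrained by Theorem 3 and is strictly larger by Theorem 4. We have not characterized it. Records with infinite variance, and records whose law is only periodic in time, are also outside the scope of the theorems.

## Appendix

### A.1 Preliminaries

The norm of a random variable is its $L^2(\mathbb P)$ norm, $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$, and a subscript $\mathbb C$ denotes complexification.

**Lemma A.1** (Lax and Phillips (1967), Chapter II). *Let $U_v$ be a strongly continuous unitary group on a separable complex Hilbert space. Let $\mathcal D$ be a closed subspace such that $U_v\mathcal D\subset\mathcal D$ for $v>0$, $\bigcap_vU_v\mathcal D=\{0\}$, and $\bigcup_vU_v\mathcal D$ is dense. Then the space is unitarily equivalent to $L^2(\mathbb R;\mathbb K)$ for some Hilbert space $\mathbb K$, with $U_v$ acting as translation to the right by $v$ and $\mathcal D$ corresponding to $L^2((0,\infty);\mathbb K)$.*

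**Lemma A.2** (Ostrovskii (1962); see also Eremenko and Fryntov (2021)). *An entire characteristic function $\varphi$ without zeros is that of a possibly degenerate normal law if $\log^+\log\max_{|z|=r}|\varphi(z)|=o(r)$ as $r\to\infty$.*

Put $\Theta(f)=\Phi(f)e^{\|f\|^2/2}$, so that (3.4) is equivalent to $\Theta(f)=\Theta(Pf)\Theta(P^\perp f)$. Define

$$\mathcal G=\{g\in\mathcal H:\Theta(f+ag)=\Theta(f)\text{ for all }f\in\mathcal H,\ a\in\mathbb R\},\qquad \mathcal N=\mathcal H\ominus\mathcal G.$$

Both spaces are closed and invariant under every $U_u$. The variables in $\mathcal G$ are Gaussian, and the projection $P_{\mathcal N}$ onto $\mathcal N$ is splitting.

**Lemma A.3.** *If $P$ and $Q$ are splitting, then $P\mathcal G\subset\mathcal G$ and $(PQ-QP)\mathcal H\subset\mathcal G$.*

PROOF. Let $g\in\mathcal G$. By Cramér's theorem its independent summands $Pg$ and $P^\perp g$ are Gaussian, so $\Theta(aP^\perp g)=1$. Therefore

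$$\Theta(Pf)=\Theta(Pf+ag)=\Theta(Pf+aPg).$$

Multiplication by $\Theta(P^\perp f)$ shows that $Pg\in\mathcal G$.

The set $O=\{f:\Theta(f)\ne0\}$ is open, and every splitting projection maps it into itself. For $f\in O$, define the directional derivatives

$$v(f;g)=\partial_g\log\Theta(f),\qquad w(f;g,h)=\partial_g\partial_h\log\Theta(f),$$

using any local branch of the logarithm. They exist and are continuous because second moments are finite. They are linear in each direction, and both vanish at $f=0$. Differentiating the splitting identity gives

$$v(f;g)=v(Pf;Pg)+v(P^\perp f;P^\perp g),$$

$$w(f;g,h)=w(Pf;Pg,Ph)+w(P^\perp f;P^\perp g,P^\perp h).$$

Hence a splitting projection can be moved from one argument to another:

$$v(Pf;g)=v(f;Pg),\qquad w(Pf;g,h)=w(f;Pg,h)=w(f;g,Ph). \tag{A.1}$$

As in the proof that the center of a nondegenerate cubic form is commutative (Harrison (1975)), we obtain

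$$w(f;PQg,h)=w(Pf;Qg,h)=w(Pf;g,Qh)=w(f;Pg,Qh)=w(f;QPg,h).$$

Thus $w(f;k,h)=0$ for all $f\in O$, all $h$, and all $k$ in the range of $PQ-QP$.

Fix such $f$ and $k$. On the largest interval of values $a$ around zero for which $f+ak\in O$,

$$\Theta(f+ak)=\Theta(f)e^{av(f;k)},\qquad v(f+ak;h)=v(f;h). \tag{A.2}$$

The exponential cannot tend to zero at a finite endpoint, so this interval is $\mathbb R$.

Apply the second identity in (A.2) at the point $QPf\in O$, in the direction $(PQ-QP)f$. It gives $v(PQf;g)=v(QPf;g)$. By (A.1), this means that $v\{f;(PQ-QP)g\}=0$ for every $g$.

The first identity in (A.2) now shows that $\Theta$ is constant on every line in direction $k$ that meets $O$. On the other lines it is zero. Hence $k\in\mathcal G$. ∎

**Lemma A.4.** *The splitting projections with range in $\mathcal N$ form a Boolean algebra $\mathcal B$ of commuting projections, with unit $P_{\mathcal N}$, that is closed under strong limits. Every splitting $P$ commutes with $P_{\mathcal N}$, and $PP_{\mathcal N}\in\mathcal B$.*

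PROOF. By Lemma A.3, a splitting projection leaves $\mathcal G$ invariant and hence commutes with $P_{\mathcal N}$. The commutator of two members of $\mathcal B$ has range in $\mathcal G\cap\mathcal N=\{0\}$.

If splitting projections $P$ and $Q$ commute, then

$$\Phi(f)=\Phi(PQf)\Phi(P^\perp Qf)\Phi(Q^\perp f)=\Phi(PQf)\Phi(f-PQf),$$

so $PQ$ is splitting. This gives $PP_{\mathcal N}\in\mathcal B$, and closure of $\mathcal B$ under products and complements. Finally, (3.4) passes to strong limits because $\Phi$ is continuous. ∎

**Lemma A.5.** *Let $p(z)=1+z-\epsilon z^2+z^3+z^4$. For sufficiently small $\epsilon>0$, $\exp\{p(z)-p(1)\}$ is a probability generating function.*

PROOF. At $\epsilon=0$ we have $p^2=(1+2z+z^2)(1+2z^3+z^6)$. All coefficients of $p^2$, $p^3$ and $p+p^2/2$, up to their respective degrees, are then strictly positive, and they remain so for small $\epsilon$. Every $p^m$ with $m\ge2$ is a product of squares and cubes of $p$. Hence $e^p=1+(p+p^2/2)+\sum_{m\ge3}p^m/m!$ has nonnegative coefficients. ∎

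### A.2 Proof of Theorem 1

Clearly (b) implies (a).

Suppose that (c) holds. Its form is preserved by rescaling time, so it suffices to treat $\delta=1$. The processes $Y_t(s)=\int_t^{t+1}g(t+s-u)\,dL(u)$ give (3.3). Since $\hat g\ne0$ almost everywhere, the translates of $g$ span $L^2(\mathbb R)$. Thus $\mathcal H$ contains every integral $\int h\,dL$ with $h\in L^2(\mathbb R)$, and in particular every linear functional of $Y_t$. This proves (b).

Now assume (a), with $\delta=1$. Since $X$ is not Gaussian, $\mathcal N\neq\{0\}$.

*Step 1: an ordered family.* Restrict all operators to $\mathcal N$. By Lemma A.4, the projections (3.5) belong to $\mathcal B$. Define the strong integral and its spectral projection

$$S_v=\int_v^{v+1}F_u\,du,\qquad \Pi_v=1_{(1/2,\infty)}(S_v).$$

The Riemann sums $S_{v,n}=n^{-1}\sum_{i=0}^{n-1}F_{v+i/n}$ converge strongly to $S_v$. Their spectral projections are finite Boolean combinations of the $F_u$, and so lie in $\mathcal B$.

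If $c$ is not an eigenvalue of $S_v$, then $1_{(c,\infty)}(S_{v,n})\to1_{(c,\infty)}(S_v)$ strongly (Reed and Simon (1980), Theorem VIII.24). There are at most countably many eigenvalues. Letting $c\downarrow1/2$ through other values proves that $\Pi_v\in\mathcal B$.

The operators $S_v$ commute, and for $v<v'$,

$$S_{v'}-S_v=\int_v^{v'}(F_{u+1}-F_u)\,du\ge0.$$

The joint spectral theorem gives $\Pi_v\le\Pi_{v'}$.

By dominated convergence, $S_v$ tends strongly to $0$ and $I$ as $v\to-\infty$ and $v\to+\infty$. The same holds for $\Pi_v$, because $\Pi_v\le2S_v$ and $I-\Pi_v\le2(I-S_v)$. Finally, $U_uS_vU_{-u}=S_{u+v}$, and therefore $U_u\Pi_vU_{-u}=\Pi_{u+v}$.

*Step 2: multiplicity one.* Lemma A.1 applies to $\mathcal D=(I-\Pi_0)\mathcal N_{\mathbb C}$. It yields a unitary map $W:L^2(\mathbb R;\mathbb K)\to\mathcal N_{\mathbb C}$ under which $U_v$ is translation and $\Pi_v$ is multiplication by $1_{(-\infty,v]}$.

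The spectral representation of $X$ also identifies $\mathcal H_{\mathbb C}$ with $L^2(\mu)$, with $U_v$ acting as multiplication by $e^{iv\lambda}$. Bounded operators that commute with every $U_v$ are therefore multiplication operators, and commute with one another. Each bounded operator on $\mathbb K$ induces such an operator, after extension by zero on $\mathcal G_{\mathbb C}$. It follows that $\dim\mathbb K=1$.

The projection onto $\mathcal G_{\mathbb C}$ commutes with the shifts, so it is the spectral projection of a Borel set $C$. This projection vanishes on $\mathcal N_{\mathbb C}\cong L^2(\mathbb R)$, where the translation group has Lebesgue spectrum. Hence $C$ has Lebesgue measure zero. Since $\mu$ is absolutely continuous, $\mu(C)=0$. Thus $\mathcal G=\{0\}$ and $\mathcal N=\mathcal H$.

*Step 3: the Lévy process.* The map $h\mapsto W^{-1}\overline{W\bar h}$ is unitary on $L^2(\mathbb R)$. It commutes with all multiplications by $1_{(-\infty,v]}$ and with all translations, so it is a scalar of modulus one. Multiplying $W$ by a square root of this scalar makes $W$ commute with complex conjugation. It then maps the real space $L^2(\mathbb R)$ onto $\mathcal H$.

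Set $L(0)=0$ and $L(b)-L(a)=W1_{(a,b]}$ for $a<b$. These increments are centered and have variance $b-a$. They are stationary because the shifts preserve laws, and independent because each $\Pi_a$ is splitting. Thus $L$ has a version that is a Lévy process, and $Wh=\int h\,dL$.

Writing $X(0)=W\{g(-\,\cdot)\}$ gives (2.1). The translates of $g$ span $L^2(\mathbb R)$ because the variables $X(s)$ span $\mathcal H$. Hence $\hat g\neq0$ almost everywhere. ∎

### A.3 Proof of Theorem 2

Clearly (d) implies (a).

*(a) implies (b).* Consider a representation at length $\delta$, without rescaling. For $f\in\mathcal H$ and an integer $r\ge1$,

$$\sum_{i=0}^{r-1}\|\mathcal P_tU_{i\delta}f\|^2=\sum_{i=0}^{r-1}\|\mathcal P_{t-i}f\|^2\le\|f\|^2.$$

At least one summand is at most $\|f\|^2/r$, and so

$$\sup_t\|\mathcal P_tf\|\le r^{-1/2}\|f\|+\sup_{0\le u\le r\delta}\|U_uf-f\|.$$

The right side tends to zero if $\delta\to0$ and then $r\to\infty$.

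In (3.1), combine all terms with sufficiently large $|t|$ into one term of small variance. Every finite vector from $\mathcal H$ then has the law of the row sums of a null array of independent vectors. By Khintchine's theorem (Sato (1999), Theorem 9.3), it is infinitely divisible.

*(b) implies (c).* Take $\delta=1$. Regard $X$ as a square integrable element of $\mathbb H=L^2(\mathbb R,e^{-|s|}ds)$, on which translations are bounded operators. Its finite dimensional projections are infinitely divisible and converge to $X$, so $X$ is infinitely divisible in $\mathbb H$.

Write $\langle y,h\rangle=\int y(s)h(s)\,ds$. The Lévy–Khintchine formula in Hilbert space (Parthasarathy (1967), Chapter VI) gives, for compactly supported $h\in L^2(\mathbb R)$,

$$\log\Phi(\langle X,h\rangle)=-\tfrac12q(h)+\int\{e^{i\langle y,h\rangle}-1-i\langle y,h\rangle\}\,\nu(dy). \tag{A.3}$$

Here $q$ is a Gaussian covariance form, $\nu(\{0\})=0$ and $\int\|y\|_{\mathbb H}^2\,\nu(dy)<\infty$. By uniqueness, $q$ and $\nu$ are translation invariant.

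We show that $\nu$ is concentrated on $L^2(\mathbb R)$. Let $\Delta$ be the difference of two independent copies of $Y_0$ in (3.3), so that $\mathbb E\|\Delta\|_2^2=2\sigma^2$. From (3.1), (A.3) and the inequality $-\log x\ge(1-x^2)/2$,

$$\tfrac12q(h)+\int\{1-\cos\langle y,h\rangle\}\,\nu(dy)\ge\tfrac12\sum_t\mathbb E\{1-\cos\langle\Delta(\cdot-t),h\rangle\}. \tag{A.4}$$

Fix $\lambda>0$, an integer $n\ge 1$ and an orthonormal basis $\{h_k\}$ of $L^2[0,n]$. Put $e(y)=\int_0^1y^2$. Comparing variances in (A.3) gives $\sum_kq(h_k)=n(\sigma^2-\int e\,d\nu)$.

Insert $h=\sqrt{2\lambda}\sum_{k\le r}\gamma_kh_k$ into (A.4), with independent standard normal $\gamma_k$. Average over the $\gamma_k$ and let $r\to\infty$. Monotone convergence yields

$$n\lambda\Big(\sigma^2-\int e\,d\nu\Big)+\int\Big\{1-\exp\Big(-\lambda\int_0^ny^2\Big)\Big\}\nu(dy)\ge\frac12\sum_{t=0}^{n-1}\mathbb E\Big\{1-\exp\Big(-\lambda\int_{-t}^{n-t}\Delta^2\Big)\Big\}. \tag{A.5}$$

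Let $\beta(x)=\{1-\exp(-x)\}/x$, with $\beta(0)=1$ and $\beta(\infty)=0$. By translation invariance, the second term on the left equals

$$\lambda\sum_{t=0}^{n-1}\int e(y)\,\beta\Big(\lambda\int_{-t}^{n-t}y^2\Big)\nu(dy).$$

After division by $n\lambda$, it converges to $\int e(y)\beta(\lambda\|y\|_2^2)\,\nu(dy)$ by dominated convergence. Since $\beta\le1$ and $\beta(\infty)=0$, (A.5) implies

$$\sigma^2-\int_{\{\|y\|_2=\infty\}}e\,d\nu\ge\frac1{2\lambda}\mathbb E\{1-\exp(-\lambda\|\Delta\|_2^2)\}.$$

The right side tends to $\sigma^2$ as $\lambda\downarrow0$. Thus $\nu$-almost every $y$ with $\|y\|_2=\infty$ vanishes on $[0,1]$. By invariance it vanishes on every interval $[t,t+1]$, which is impossible. Hence $\nu\{\|y\|_2=\infty\}=0$.

It remains to pass from a dissipative Lévy measure to a mixed moving average, a step familiar from Rosiński (1995) and Roy (2007). Let $\tau(y)$ be the smallest median of the density $y^2/\|y\|_2^2$. Let $\pi$ be the image of $\nu$, restricted to $\{0\le\tau<1\}$, under $y\mapsto y\{\cdot+\tau(y)\}$. Invariance gives

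$$\int\|w\|_2^2\,\pi(dw)=\sum_t\int_{\{t\le\tau<t+1\}}e\,d\nu=\int e\,d\nu<\infty,$$

so $\pi$ is $\sigma$-finite. The image of $\nu$ under $y\mapsto(y\{\cdot+\tau(y)\},\tau(y))$ is invariant under translations of the second coordinate. It therefore equals $\pi(dw)\,du$.

With $g(w,s)$ a jointly measurable version of $w(s)$, the integral in (A.3) is the characteristic exponent of the second term of (2.2). The Gaussian component has covariance equal to the difference of two continuous stationary covariances. Its spectral measure is dominated by $\mu$, and so has a density. Equality of laws in $\mathbb H$ gives equality of finite dimensional laws by mean square continuity.

*(c) implies (d).* The form (2.2) is preserved by rescaling time, so take $\delta=1$. In law, $X_G(s)=\int g_0(s-u)\,dB(u)$ for some $g_0\in L^2(\mathbb R)$ and a Brownian motion $B$ independent of $\Lambda$. Splitting both stochastic integrals according to $u\in(t,t+1]$ gives (3.3). ∎

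### A.4 Proof of Theorem 3

(i) Take $\delta=1$, put $C=\mathbb Ee^{a|V|}$, and fix $z$ with $|\operatorname{Re}z|<a$. The set

$$\mathcal K=\{f\in L^2(\mathbb P):\mathbb Ee^{a|f|}\le C\}$$

is closed, convex, symmetric and stable under conditional expectations. By uniform integrability, $f\mapsto\mathbb Ee^{zf}$ is continuous on $\mathcal K$.

Let $\kappa$ be the $N(0,\varepsilon^2)$ density, extended to an entire function. Let $Y(u)$ be a jointly measurable version of $\mathcal P_0U_uV\in\mathcal K$. Define

$$V_\varepsilon=\int\kappa(u)U_uV\,du\in\mathcal K\cap\mathcal H,\qquad \widetilde Y(w)=\int\kappa(w-u)Y(u)\,du,\qquad m(w)=\mathbb Ee^{z\widetilde Y(w)}.$$

Almost surely $\int e^{-cu^2}|Y(u)|\,du<\infty$ for every $c>0$, so $\widetilde Y$ is entire.

Choose $a'\in(|\operatorname{Re}z|,a)$. The integral $\int|\operatorname{Re}\{z\kappa(w-u)\}|\,du$ depends only on $\operatorname{Im}w$, is continuous, and equals $|\operatorname{Re}z|$ for real $w$. It is therefore at most $a'$ in some strip $|\operatorname{Im}w|<\eta$. In this strip $\operatorname{Re}\{z\widetilde Y(w)\}/a'\in\mathcal K$, whence

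$$\mathbb E\big|e^{z\widetilde Y(w)}\big|^{a/a'}\le C.$$

Uniform integrability makes $m$ continuous there, and the theorems of Fubini and Morera make it holomorphic.

For real $s$, (3.2) shows that $\mathcal P_tU_sV_\varepsilon$ has the law of $\widetilde Y(s-t)$. Stationarity and independence give

$$\mathbb Ee^{zV_\varepsilon}=\mathbb Ee^{zU_sV_\varepsilon}=\mathbb Ee^{zR_{n,s}}\prod_{|t|\le n}m(s-t),\qquad R_{n,s}=\sum_{|t|>n}\mathcal P_tU_sV_\varepsilon. \tag{A.6}$$

The variable $R_{n,s}$ is a conditional expectation of $U_sV_\varepsilon$, so it lies in $\mathcal K$. It tends to zero as $n\to\infty$, and hence $\mathbb Ee^{zR_{n,s}}\to1$. Likewise $m(-t)=\mathbb Ee^{z\mathcal P_tV_\varepsilon}\to1$ as the integer $t\to\infty$.

Thus $m$ is not identically zero and has at most countably many zeros. Choose a real $s$ such that $s+\mathbb Z$ contains none of them. For large $n$, every factor on the right of (A.6) is nonzero. Therefore $\mathbb Ee^{zV_\varepsilon}\ne0$.

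As $\varepsilon\downarrow0$, $V_\varepsilon\to V$ in $\mathcal K$. On $|\operatorname{Re}z|<a$, the zero-free holomorphic functions $\mathbb Ee^{zV_\varepsilon}$ are bounded by $C$ and converge pointwise, hence locally uniformly, to $\mathbb Ee^{zV}$. The limit equals one at the origin. By Hurwitz's theorem it has no zeros.

(ii) Every finite linear combination $V$ of values of $X$ inherits (2.3), by a union bound. For each $K>0$ there is thus a constant $C_K$ with $\mathbb P(|V|>x)\le C_Ke^{-Kx\log x}$ for all $x>0$. Consequently,

$$\mathbb Ee^{r|V|}\le1+C_Kr\sup_{x>0}e^{(r+1)x-Kx\log x}=1+C_Kr\exp\{Ke^{(r+1)/K-1}\}.$$

Since $K$ is arbitrary, the characteristic function of $V$ is entire and satisfies the growth condition of Lemma A.2. It has no zeros by (i). Hence every such $V$ is Gaussian, and so is $X$. ∎

### A.5 Proof of Theorem 4

Fix $\delta\in[1/2,1]$, and set $c_1=c_3=c_4=1$ and $c_2=-\epsilon$. Independently for each $t\in\mathbb Z$, draw a number with the generating function of Lemma A.5, and place that many independent uniform points in $I_t=[t\delta,t\delta+2]$. The generating functional of these points is

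$$\exp\Big\{p\Big(\tfrac12\int_{I_t}h\Big)-p(1)\Big\}=\exp\Big[\sum_{m=1}^4c_m2^{-m}\int_{I_t^m}\Big\{\prod_ih(u_i)-1\Big\}du\Big].$$

Their superposition over $t$ therefore satisfies (4.1) with $w_m$ replaced by $c_mn_m$, where $n_m(u)=\#\{t:u\in I_t^m\}$.

The number $n_m(u)$ counts the multiples of $\delta$ in $[\max_iu_i-2,\min_iu_i]$. Hence

$$1\{d(u)\le1\}\le n_m(u)\le5\cdot1\{d(u)\le2\}.$$

The functions $r_m=w_m-c_mn_m$ are thus nonnegative, bounded and supported on $\{d\le2\}$. They are unchanged when $\delta$ is added to all coordinates.

Take further independent Poisson processes on $\mathbb R^m$ with intensities $2^{-m}r_m(u)\,du$, $m=1,\ldots,4$, and add all coordinates of their points to the configuration. The resulting process $\Xi$ satisfies (4.1). Its law is therefore translation invariant and does not depend on $\delta$. Its counts on bounded sets have all moments, so (4.2) is stationary, mean square continuous and smooth, with all moments finite.

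Let $\Xi_t$ consist of the points first placed in $I_t$, together with the coordinates of the Poisson tuples whose minimum lies in $[t\delta,(t+1)\delta)$. The configurations $\Xi_t-t\delta$ are iid and lie in $[0,3]$. Thus $X(s)=\sum_tY_t(s-t\delta)$, with iid centered $Y_t$ supported in $[0,R+5]$. This is a one-sided FMA of finite order at length $\delta$. Grouping consecutive terms gives the same conclusion at integer multiples of $\delta$, and these cover $[1/2,\infty)$.

By (4.1), the uncentered variable $\sum_{v\in\Xi}k(-v)$ has characteristic function $\exp\int(e^{izy}-1)\,\rho(dy)$. Here $\rho$ is the finite signed measure on $(0,\infty)$ obtained by mapping the measures $2^{-m}w_m(u)\,du$ through $u\mapsto\sum_ik(-u_i)$ and summing over $m$. For $R\ge1$, the contributions to $\rho(\{2\})$ are as follows.

- Single points contribute nothing, since $k\le1$.
- Pairs contribute at most $-\epsilon(2R-1)/4$, as is seen by restricting to $[-R-1,-1]^2$.
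- A contributing triple or quadruple has a coordinate with $k(-u_i)>0$ and a coordinate with $k(-u_i)<1$. Its diameter is at most two, so it lies within distance two of $[-R-2,-R-1]\cup[-1,0]$. These contributions are bounded uniformly in $R$.

Thus $\rho(\{2\})<0$ for large $R$.

Suppose the variable were infinitely divisible, with Lévy measure $\rho'$. Convolve its law with the compound Poisson law of the negative part $\rho^-$. Uniqueness of Lévy measures gives $\rho'+\rho^-=\rho^+$, so $\rho=\rho'\ge0$, a contradiction.

Hence $X(0)$ is not infinitely divisible. In particular it is nondegenerate, so (A1) holds. Theorem 2 now gives the existence of $\delta_0$. ∎

### A.6 Proofs of the corollaries and propositions

*Proof of Corollary 1.* The subspace in question is also independent of the noise at other times, so its projection is splitting on $\mathcal H=\mathcal Z$. Suppose that $X$ is not Gaussian. Section A.2 shows that $\mathcal N=\mathcal H\cong L^2(\mathbb R)$. By Lemma A.4, every splitting projection commutes with all $\Pi_v$, and is therefore multiplication by an indicator function. Such a projection has rank zero or infinity, a contradiction. ∎

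*Proof of Corollary 2.* Take $\delta=1$, and let $\mathcal F_s$ be generated by $\{X(u):u\le s\}$. Under (A2′), the splitting projection $F_s$ has as its range the closed span of these variables. For $f\in\mathcal H$, the residual $f-F_sf$ is therefore independent of $\mathcal F_s$, and $\mathbb E(f\mid\mathcal F_s)=F_sf$.

The process $b_s=b\{X(s)\}$ is mean square continuous, as follows by approximating $b$ with bounded continuous functions under the marginal law. The Itô equation gives

$$b_s=\lim_{h\downarrow0}h^{-1}\mathbb E\{X(s+h)-X(s)\mid\mathcal F_s\}\in\mathcal H.$$

The continuous $\mathcal F_s$-martingale $M(s)=X(s)-X(0)-\int_0^sb_u\,du$, $s\ge0$, thus takes values in $\mathcal H$. Its increments after time $s$ are annihilated by $F_s$, so they are independent of $\mathcal F_s$. They are also stationary. Hence $M$ is a nonzero multiple of Brownian motion.

Suppose that $X$ is not Gaussian. By Theorem 1, $M(1)=\int h\,dL$ for some $h\ne0$ and some $L$ with nonzero Lévy measure. This integral has nonzero Lévy measure, which contradicts the normality of $M(1)$.

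Thus $X$ is Gaussian. The variable $b_s$ is jointly Gaussian with $X(s)$ and is a function of it, so $b_s=-aX(s)$ for a constant $a$. This gives the Ornstein–Uhlenbeck equation, and stationarity forces $a>0$. ∎

*Proof of Proposition 1.* The map $Jc=\mathbb E(c\zeta_0)$ from $\mathcal Z_0$ to $\mathbb B$ is bounded and injective. For $V\in\mathcal Z\ominus\mathcal H$, the sequence $c_t=T^{-t}\mathcal P_tV$ is square summable in $\mathcal Z_0$, and

$$0=\mathbb E(V\xi_t)=\sum_jA_jJc_{t-j},\qquad t\in\mathbb Z.$$

The operators $A_jJ$ act between Hilbert spaces and have summable norms. Taking Fourier series gives $A(\theta)J\sum_tc_te^{it\theta}=0$ almost everywhere. Injectivity yields $c_t=0$ for all $t$, so $\mathcal Z=\mathcal H$. ∎

*Proof of Proposition 2.* The terms of

$$\sum_k\{\phi_k(1)\xi_{tk}-\phi_k(0)\xi_{t+1,k}\}=0$$

are orthogonal, so each vanishes. The scores have unit variance, and hence $|\phi_k(0)|=|\phi_k(1)|$. If this value were nonzero, $\xi_{tk}$ and $\xi_{0k}$ would have correlation $\pm1$ for every $t$. Their correlation is $\sum_ja_{jk}a_{j+t,k}$, which tends to zero as $t\to\infty$. ∎
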